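\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}

\begin{document}
\title{Critical Preview and Variation-Rate Bounds for Event-Triggered Gain Scheduling of $2\times2$ Linear Hyperbolic PDEs via Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast the couplings of a $2\times2$ linear hyperbolic Partial Differential Equation (PDE) may vary under event-triggered gain scheduling with approximate gains, such as those of a neural operator. The couplings are bounded by $M$, Lipschitz in time, and known $h\ge0$ time units ahead. We identify a critical preview $h_c(M)$. For $h>h_c(M)$, a scheduler that cancels the reflection at the actuated end gives exponential stability with no slow-variation condition. For $h<h_c(M)$, no controller stabilizes uniformly without such a condition. For large $M$ and $h$ below the input transport time $T_2$, we bound the largest admissible rate of variation from both sides. Under an explicit condition, satisfied for instance by constant speeds when the actuated wave is not the faster one, both bounds are $\exp(-\gamma_0(T_2-h)M+O(\sqrt M))$ with an explicit $\gamma_0$. For the unchanged closed loop of Zhang, Auriol, Espitia and Yu, with unit speeds and unit reflection at the unactuated end, the rate guaranteed over all couplings bounded by $M$ rises from $O(M^{3/2}\e^{-4M})$ to $\e^{-M-O(\sqrt M)}$, and no causal controller has a better exponent.
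\end{abstract}

\section{Introduction}
Channels, pipelines and road networks are often modeled by two coupled transport equations actuated at one end. Backstepping stabilizes these systems for time-independent couplings of any size~\cite{VKC}. Time-dependent couplings can be treated with time-dependent kernels~\cite{CHOS}, but that construction takes the whole coefficient trajectory as given. The gains can also be read as predictors along characteristics~\cite{SA}, a viewpoint that has led to robustness results~\cite{SAC} and to event-triggered input updates~\cite{SCA}.

Event-triggered gain scheduling (ETGS) uses only current coefficients, which are frozen between events. It was introduced for reaction-diffusion equations in~\cite{KEK} and carried to $2\times2$ hyperbolic systems in~\cite{AE}. Neural operators (NOs) offer a fast substitute for the kernel solver~\cite{BSK}. The work closest to ours is~\cite{ZAEY}, which combines the two techniques. Its Theorem~1 asserts exponential stability when the kernel error and the Lipschitz constant $l$ of the couplings are small. For exact kernels the condition is
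\begin{equation}\label{eq:old}
l<\frac{\nu^2R_L(1-R_L)\,m_V}{2M_2\|g\|_\infty\widehat M_K\ln(M_V/m_V)}.
\end{equation}
Here $\nu,R_L,g$ are design parameters, $m_V,M_V$ compare the Lyapunov functional with the squared state norm, $M_2$ bounds the transformation and its inverse, and $\widehat M_K$ bounds the kernels.

Condition~\eqref{eq:old} does not tell whether slow variation is needed, or how slow it must be. The known limits of stabilizability in~\cite[Sec.~5.6]{BCbook} and~\cite{HWZ} do not answer these questions, since they concern local boundary feedback for time-invariant plants.

\textbf{Contributions.} We consider couplings bounded by $M$ and known $h\ge0$ time units ahead; $h=0$ is the setting of~\cite{ZAEY}.
\begin{enumerate}
\item For arbitrary speed profiles, the slow-variation condition can be removed if $h>h_c(M)$, by a scheduler that cancels the reflection at the actuated end (Theorem~\ref{thm:fast}). No controller can remove it if $h<h_c(M)$ (Theorem~\ref{thm:nofast}). With a full window of past and future coefficients, the cancellation is not needed (Theorem~\ref{thm:main}).
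\item We replace~\eqref{eq:old} by conditions with explicit exponents in $M$. This is done for a scheduler with preview (Theorem~\ref{thm:main}) and for the closed loop of~\cite{ZAEY} itself, where only the mean variation is restricted (Theorem~\ref{thm:lyap}).
\item For large $M$ and previews shorter than the input transport time, an exponentially small rate of variation defeats every controller (Theorem~\ref{thm:noslow}). Its exponent equals that of Theorem~\ref{thm:main} under condition~\eqref{eq:match} below. Without~\eqref{eq:match} a gap may remain.
\end{enumerate}

Section~\ref{sec:pro} states the problem. Section~\ref{sec:pre} estimates the gains and justifies their approximation. Section~\ref{sec:etgs} contains the stability results and Section~\ref{sec:lim} their converses. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\textbf{Notation.} We write $\|\cdot\|$ and $\inner{\cdot}{\cdot}$ for the $L^2$ norm and inner product, and $\|\cdot\|_\infty$ for the supremum over all points and components. Constants $C$ depend only on $\lambda,\mu,q,\rho$. Constants $C_M$ may also depend on $M$ and on the other parameters of a statement, but not on time, the initial state or the particular couplings. Both may change from line to line.

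\section{Problem formulation}\label{sec:pro}
The plant has state $w=(u,v)$ and is given, for $t\ge0$ and $x\in[0,1]$, by
\begin{align}
\partial_tu+\lambda(x)\partial_xu&=\sigma^+(t,x)v,\label{eq:u}\\
\partial_tv-\mu(x)\partial_xv&=\sigma^-(t,x)u,\\
u(t,0)&=qv(t,0),\label{eq:left}\\
v(t,1)&=\rho u(t,1)+U(t).\label{eq:right}
\end{align}
The speeds $\lambda,\mu\in\mathcal C^1([0,1])$ are positive, $q\ne0$ and $|\rho q|<1$.
\begin{assum}
The pair $\sigma=(\sigma^+,\sigma^-)$ belongs to the class $\A(M,l)$ of continuous functions with $\|\sigma\|_\infty\le M$ and $\|\sigma(t,\cdot)-\sigma(s,\cdot)\|_\infty\le l|t-s|$.
\end{assum}
We set $\sigma(t,\cdot)=\sigma(0,\cdot)$ for $t<0$, and define
\[
\phi_1(x)=\int_0^x\frac1\lambda,\quad \phi_2(x)=\int_0^x\frac1\mu,\quad \Phi(x)=\int_0^x\frac1{\sqrt{\lambda\mu}},\quad T_i=\phi_i(1),\quad T=T_1+T_2,\quad B=\Phi(1).
\]
Solutions are taken along characteristics, as in~\cite{CHOS}. For bounded couplings, $w(0)=w_0\in L^2$ and $U\in L^2_{\rm loc}$, successive approximations give a unique solution in $\mathcal C^0([0,\infty);L^2)$. Each component has $L^2$ traces on curves transversal to its characteristics, with bounds that depend on the couplings only through $M$. The divergence identities below hold for such solutions in integrated form, as one sees by integrating each component along its own characteristics.

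A \emph{controller with preview $h\ge0$} is any map $(w_0,\sigma)\mapsto U\in L^2_{\rm loc}$ such that, for every $t$, the restriction of $U$ to $[0,t]$ depends only on $w_0$ and on the restriction of $\sigma$ to $[0,t+h]$. This includes well-posed nonlinear, dynamic and event-triggered state feedback. The controller is \emph{causal} if $h=0$. It \emph{stabilizes} $\A(M,l)$ if, for some $\kappa>0$ and $C_M$,
\begin{equation}\label{eq:stab}
\|w(t)\|\le C_M\e^{-\kappa t}\|w_0\|,\qquad t\ge0,
\end{equation}
for all $w_0$ and all $\sigma\in\A(M,l)$. Let $l^*(M,h)$ be the supremum of the $l$ for which such a controller exists. Our objective is to estimate $l^*$ and to approach it by ETGS.

Two sets of constants describe the answer. First, let $(\varphi_1,\varphi_2)$ solve
\begin{equation}\label{eq:phi}
\lambda\varphi_1'=M\varphi_2,\qquad \mu\varphi_2'=-M\varphi_1,\qquad \varphi_1(0)=|q|,\quad\varphi_2(0)=1.
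\end{equation}
If $x_c$ is the first zero of $\varphi_2$ in $[0,1]$, the \emph{critical preview} is
\[
h_c(M)=T_2-\phi_2(x_c).
\]
If there is no zero, we set $h_c(M)=-\infty$. Second, let
\begin{gather*}
k(x)=\frac{2\sqrt{\lambda(x)\mu(x)}}{\lambda(x)+\mu(x)},\qquad \tilde q=|q|\sqrt{\frac{\lambda(0)}{\mu(0)}},\qquad p_0=\max\{1,\tilde q\},\\
c_0=\tfrac12(p_0+p_0^{-1}),\qquad \gamma_0=c_0k(0),\qquad \gamma=\max\{\gamma_0,\|k\|_\infty\}.
\end{gather*}
For $h\in[0,T_2]$, define $x_h$ by $\phi_2(x_h)=T_2-h$, and put
\begin{equation}\label{eq:Gamma}
\Gamma_2(h)=\max_{0\le x\le x_h}\big\{\gamma\,(T_2-h-\phi_2(x))+\Phi(x)\big\}.
\end{equation}
The function $\Gamma_1$ on $[0,T_1]$ is defined in the same way after replacing $(\lambda,\mu,q)$ by $(\mu,\lambda,1/q)$.

\section{Preliminaries on backstepping gains and neural operators}\label{sec:pre}
\subsection{Nominal gains as predictors}
Following the predictor viewpoint of~\cite{SA}, consider the characteristic triangle
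\[
\D=\{(r,x):x\in[0,1],\ r\in I(x)\},\qquad I(x)=[\phi_1(x)-T_1,\;T_2-\phi_2(x)].
\]
For a function $f$ on $\D$, write $f^\uparrow(x)=f(T_2-\phi_2(x),x)$ and $f^\downarrow(x)=f(\phi_1(x)-T_1,x)$. A Borel function $\theta=(\theta^+,\theta^-)$ on $\D$ is \emph{admissible} if $\|\theta\|_\infty\le M$.

For $w\in L^2$, equations~\eqref{eq:u}--\eqref{eq:left} with couplings $\theta$ have a unique solution $w^\theta=(u^\theta,v^\theta)$ on $\D$ that equals $w$ at $r=0$. Indeed, the half $r\ge0$ lies outside the influence of the boundary $x=1$. The half $r\le0$ reduces to it by the symmetry
\begin{equation}\label{eq:sym}
(r,u,v,\lambda,\mu,q,\theta^+,\theta^-)\mapsto(-r,v,u,\mu,\lambda,1/q,-\theta^-,-\theta^+).
\end{equation}
The trace $y^\theta=v^\theta(\cdot,0)\in L^2(-T_1,T_2)$ satisfies $\|y^\theta\|\le C_M\|w\|$. We define gains in $L^2(0,1)^2$ by
\[
\inner{F_2[\theta]}{w}=\int_0^1\frac{(\theta^-u^\theta)^\uparrow}{\mu}\,dx,\qquad
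\inner{F_1[\theta]}{w}=-\int_0^1\frac{(\theta^+v^\theta)^\downarrow}{\lambda}\,dx,\qquad G=\rho F_1-F_2.
\]

Suppose that $\theta$ is continuous and independent of $r$. The transformation of~\cite{VKC}, $(\alpha,\beta)=\mathcal T_\theta w=w+\int_0^xK(x,\xi)w(\xi)d\xi$, maps~\eqref{eq:u}--\eqref{eq:left} to uncoupled transport equations with $\alpha=q\beta=qv$ at $x=0$. Hence
\begin{equation}\label{eq:T}
(\mathcal T_\theta w)(x)=\big(qy^\theta(-\phi_1(x)),\;y^\theta(\phi_2(x))\big).
\end{equation}
In this case $F_1$ and $F_2$ are the rows of $K(1,\cdot)$, and $G$ is the frozen gain of~\cite{ZAEY}.

Now let $w$ solve~\eqref{eq:u}--\eqref{eq:right}, and put $\sigma_t(r,x)=\sigma(t+r,x)$. Extend $w$ to the half $r\le0$ of $\D$ by $w_0^{\sigma_0}$, and set $y=v(\cdot,0)$. Integration along characteristics gives $y(t+T_2)=v(t,1)+\inner{F_2[\sigma_t]}{w(t)}$ and $qy(t-T_1)=u(t,1)+\inner{F_1[\sigma_t]}{w(t)}$. Therefore, for almost every $t\ge0$,
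\begin{equation}\label{eq:diff}
y(t+T_2)-\rho q\,y(t-T_1)=U(t)-\inner{G[\sigma_t]}{w(t)}.
\end{equation}
For time-invariant plants, reductions to such difference equations are used in~\cite{AAMD}.

\subsection{Properties of the gains}
The first estimate uses the classical exchange of the roles of $t$ and $x$~\cite{LR}. For a bounded measurable $b\ge0$ on $[0,1]$, let $\Phi_b(x)=\int_0^xb/\sqrt{\lambda\mu}$.

\begin{lem}\label{lem:side}
Let $\theta$ be admissible, with $|\theta^+-\theta^-|\le2b(x)$ on $\D$. Then, for $x\in[0,1]$,
\begin{equation}\label{eq:side}
\int_{I(x)}|w^\theta(r,x)|^2dr+\int_0^x|(u^\theta)^\uparrow|^2d\xi\le C\e^{2\Phi_b(x)}\|y^\theta\|^2 .
\end{equation}
Moreover, $\|w\|\le C\e^{BM}\|y^\theta\|$.
\end{lem}
\begin{pf}
Omitting superscripts, we have
\[
\partial_r(u^2-v^2)+\partial_x(\lambda u^2+\mu v^2)=2(\theta^+-\theta^-)uv+\lambda'u^2+\mu'v^2\le\Big(\frac{2b}{\sqrt{\lambda\mu}}+C\Big)(\lambda u^2+\mu v^2).
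\]
Multiply by $\e^{-2\Phi_b(x)-Cx}$ and integrate over the part of $\D$ between $0$ and $x$. Up to this weight, the outward fluxes on the upper and lower sides are $(1+\lambda/\mu)u^2dx$ and $(1+\mu/\lambda)v^2dx$. This gives~\eqref{eq:side}. Next,
\[
u(0,x)=qy(-\phi_1(x))+\int_0^x\frac{\theta^+v}{\lambda}\big(\phi_1(\xi)-\phi_1(x),\xi\big)d\xi,
\]
and $v(0,x)$ has a similar expression. Minkowski's inequality and~\eqref{eq:side} with $b=M$ give $\|w\|\le C(1+M\int_0^1\e^{M\Phi})\|y\|\le C\e^{BM}\|y\|$.
\end{pf}

A coefficient error acts on a state that has grown in space, and its effect then grows in time. The next lemma estimates the two growths together. The first is driven by the skew part of the coupling and the second by its symmetric part, and these cannot both be maximal at the same point.

\begin{lem}\label{lem:sens}
Let $M\ge1$ and $h\in[0,T_2]$. Let $\theta,\hat\theta,\bar\theta$ be admissible, with $\bar\theta$ independent of $r$ and $\|\theta-\bar\theta\|_\infty,\|\hat\theta-\bar\theta\|_\infty\le\omega$. If $|\hat\theta^\pm-\theta^\pm|\le d_0+d_1\mathbf 1_{\{r>h\}}$ for $r\ge0$, then
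\begin{equation}\label{eq:sens}
|\inner{F_2[\hat\theta]-F_2[\theta]}{w}|+\|y^{\hat\theta}-y^\theta\|_{L^2(0,T_2)}\le\e^{C(\sqrt M+\omega)}\big(d_0\e^{\Gamma_2(0)M}+d_1\e^{\Gamma_2(h)M}\big)\|y^\theta\|.
\end{equation}
The same holds for $F_1$, $\Gamma_1$ and $L^2(-T_1,0)$, with $h\in[0,T_1]$ and $r$ replaced by $-r$.
\end{lem}
\begin{pf}
By~\eqref{eq:sym} it suffices to prove~\eqref{eq:sens}. Denote its right-hand side by $\Xi$, with a constant $C$ that may increase. On $\D_+=\D\cap\{r\ge0\}$, the difference $z=w^{\hat\theta}-w^\theta$ solves~\eqref{eq:u}--\eqref{eq:left} with couplings $\hat\theta$, zero initial value and source
\[
f=\big((\hat\theta^+-\theta^+)v^\theta,\;(\hat\theta^--\theta^-)u^\theta\big).
\]

\emph{Step 1: weights.} Let $p(x)=p_0^{\exp(-\sqrt Mx)}$ and $c=(p+1/p)/2$. Then $|p'|\le C\sqrt M$, and the convexity of $\cosh$ gives $1\le c(x)\le1+(c_0-1)\e^{-\sqrt Mx}$. Since $k$ is Lipschitz and $x\e^{-\sqrt Mx}\le M^{-1/2}$,
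\begin{equation}\label{eq:s}
s:=M\|ck\|_\infty\le\gamma M+C\sqrt M,\qquad M\Phi_c\le M\Phi+C\sqrt M .
\end{equation}
Put $\bar a=(\bar\theta^+/p+p\bar\theta^-)/2$ and $\bar b=|\bar\theta^+-\bar\theta^-|/2$. The mixed terms cancel in the sum of squares, so
\begin{equation}\label{eq:ab}
\bar a^2+\bar b^2=\tfrac14\big[(1+p^{-2})(\bar\theta^+)^2+(1+p^2)(\bar\theta^-)^2\big]\le c^2M^2 .
\end{equation}
Define $\Psi(r,x)=s(T_2-r-\phi_2(x))+M\Phi_c(x)-\Phi_{\bar b}(x)$, which is nonnegative on $\D_+$.

\emph{Step 2: energy estimate.} Let $E=z_1^2/p+pz_2^2$ and $J=\lambda z_1^2/p-\mu pz_2^2$. The equations give
\[
\partial_rE+\partial_xJ\le4\bar az_1z_2+C(\sqrt M+\omega)E+C|f|^2 .
\]
From $s\ge Mck$ we get $s(1+\lambda/\mu)\ge2cM\sqrt{\lambda/\mu}$. Together with~\eqref{eq:ab}, this yields
\[
E\,\partial_r\Psi+J\,\partial_x\Psi\le-\sqrt{\lambda/\mu}\,(cM+\bar b)\frac{z_1^2}{p}-\sqrt{\mu/\lambda}\,(cM-\bar b)pz_2^2\le-2|\bar az_1z_2| .
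\]
Hence, for $W=\e^{2\Psi-s_1r}$ and a suitable $s_1=C(\sqrt M+\omega)$,
\[
\partial_r(WE)+\partial_x(WJ)+WE\le CW|f|^2 .
\]
At $x=0$ we have $J\le0$, because $p_0\ge\tilde q$. The outward flux on the upper side is $W(1+\lambda/\mu)z_1^2p^{-1}dx$. Integrating and using $\e^{-s_1T_2}\le W\le\e^{2\Psi}$, we obtain
\begin{equation}\label{eq:z}
\|z_1^\uparrow\|^2+\|z\|_{L^2(\D_+)}^2\le C\e^{s_1T_2}\|\e^\Psi f\|_{L^2(\D_+)}^2 .
\end{equation}

\emph{Step 3: the source.} By~\eqref{eq:Gamma} and~\eqref{eq:s}, $\Psi+\Phi_{\bar b}\le\Gamma_2(h)M+C\sqrt M$ on $\D\cap\{r\ge h\}$. The same bound with $\Gamma_2(0)$ holds on all of $\D_+$. Lemma~\ref{lem:side} with $b=\bar b+\omega$ therefore gives
\[
\|f\|_{L^2(\D_+)}\le\|\e^\Psi f\|_{L^2(\D_+)}\le\Xi .
\]
On the upper side, $r>h$ means $x<x_h$. Since $B\le\Gamma_2(0)$ and $\Phi(x_h)\le\Gamma_2(h)$, Lemma~\ref{lem:side} with $b=M$ gives $\|f_2^\uparrow\|\le\Xi$.

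The inner product in~\eqref{eq:sens} equals $\int_0^1(\hat\theta^-z_1+f_2)^\uparrow\mu^{-1}dx$. Integration along the characteristics of $z_2$ bounds the second term of~\eqref{eq:sens} by $C\|\hat\theta^-z_1+f_2\|_{L^2(\D_+)}$. By~\eqref{eq:z} both terms are at most $CM\Xi$, and the factor $CM$ is absorbed into $\Xi$.
\end{pf}

\subsection{Existence of the neural operator}
We use the universal approximation theorem of~\cite{CC}, in the vector-valued form of~\cite[Theorem~1]{BSK}.
\begin{prop}\label{prop:ua}
Let $X,Y$ be compact subsets of Euclidean spaces. A continuous operator from a compact subset of $\mathcal C^0(X;\mathbb R^m)$ to $\mathcal C^0(Y;\mathbb R^n)$ can be approximated uniformly, to any accuracy, by a branch-trunk neural operator.
\end{prop}
Besides $G$, we need the truncated gain $F^h[\theta]=F_2[\theta\mathbf 1_{\{r\le h\}}]$.
\begin{lem}\label{lem:no}
The maps $G$ and $F^h$ are Lipschitz from the admissible functions, with the norm $\|\cdot\|_\infty$, to $L^2$. On any equicontinuous family of admissible functions and for any $\epsilon>0$, each has a neural operator approximation with $L^2$ error at most $\epsilon$.
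\end{lem}
\begin{pf}
Apply Lemma~\ref{lem:sens} with bound $\max\{M,1\}$, $\bar\theta=0$, $\omega=M$ and $d_1=0$, and use $\|y^\theta\|\le C_M\|w\|$. This gives the Lipschitz property. The closure of the family is compact by the Arzel\`a--Ascoli theorem, so its image is compact in $L^2$. The orthogonal projections $\Pi_n$ onto polynomials of degree at most $n$ converge to the identity uniformly on that image. Fix $n$ so that the projection error is at most $\epsilon/2$, and apply Proposition~\ref{prop:ua} to $\Pi_nG$ or $\Pi_nF^h$.
\end{pf}

\section{Event-triggered gain scheduling with approximate gains}\label{sec:etgs}
\subsection{Triggering rule, dwell time and well-posedness}
Fix a memory $h_1\in[0,T_1]$, a preview $h_2\in[0,T_2]$ and a threshold $\vartheta\in(0,1]$. The scheduling variable is the available window of couplings, continued by its end values:
\[
\Sigma_t(r,x)=\sigma\big(t+\max\{-h_1,\min\{r,h_2\}\},\,x\big),\qquad(r,x)\in\D .
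\]
With $t_0=0$ and $\inf\emptyset=\infty$, the events and the input are
\begin{align}
t_{j+1}&=\inf\{t>t_j:\|\Sigma_t-\Sigma_{t_j}\|_\infty\ge\vartheta\},\label{eq:trig}\\
U(t)&=\inner{\widehat G[\Sigma_{t_j}]}{w(t)},\qquad t\in[t_j,t_{j+1}).\label{eq:law}
\end{align}
Here $\widehat G$ is any map with $\|\widehat G[\Sigma_{t_j}]-G[\Sigma_{t_j}]\|\le\epsilon$. If the couplings in $\A(M,l)$ are restricted to a common Lipschitz constant in $x$, the windows are equicontinuous. By Lemma~\ref{lem:no}, a single neural operator can then serve as $\widehat G$.

Since $t\mapsto\Sigma_t$ is $l$-Lipschitz, $t_{j+1}-t_j\ge\vartheta/l$, and Zeno behavior is excluded. On an interval of length $d\le1$, an input changes the state by at most $C_M\sqrt d\,\|U\|_\infty$. The contraction principle on short intervals thus gives a unique global closed-loop solution.

\subsection{Stability analysis}
\begin{thm}\label{thm:main}
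There is a constant $C$ with the following property. Let $M\ge1$, $\sigma\in\A(M,l)$ and
\[
\Delta_i=\vartheta\,\e^{\Gamma_i(0)M}+l\,(T_i-h_i)\,\e^{\Gamma_i(h_i)M},\qquad i=1,2 .
\]
If
\begin{equation}\label{eq:cond}
\varrho:=|\rho q|+C\epsilon\,\e^{BM}+\e^{C(\sqrt M+\min\{l,M\})}\big(|\rho|\Delta_1+\Delta_2\big)<1,
\end{equation}
then the closed loop~\eqref{eq:u}--\eqref{eq:right}, \eqref{eq:trig}, \eqref{eq:law} satisfies~\eqref{eq:stab} for every positive $\kappa<T^{-1}\ln(1/\varrho)$.
\end{thm}
\begin{pf}
\emph{Step 1: the residual.} Let $N(t)=\|y\|_{L^2(t-T_1,t+T_2)}$. Then $N(0)\le C_M\|w_0\|$, and $\|w(t)\|\le C\e^{BM}N(t)$ by Lemma~\ref{lem:side}. For $t\in[t_j,t_{j+1})$ we have, componentwise,
\[
|\Sigma_{t_j}-\sigma_t|\le\vartheta+l(T_2-h_2)\mathbf 1_{\{r>h_2\}}+l(T_1-h_1)\mathbf 1_{\{r<-h_1\}} .
\]
Apply Lemma~\ref{lem:sens} with $\theta=\sigma_t$, $\hat\theta=\Sigma_{t_j}$, $\bar\theta=\sigma(t,\cdot)$ and $\omega=\min\{2M,lT+1\}$. Then~\eqref{eq:diff} gives, for $C$ large enough in~\eqref{eq:cond},
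\begin{equation}\label{eq:res}
|y(t+T_2)-\rho q\,y(t-T_1)|\le T^{-1/2}(\varrho-|\rho q|)N(t).
\end{equation}

\emph{Step 2: small gain.} Fix $S>0$. Write $[f]=(\int_0^S\e^{2\kappa t}f(t)^2dt)^{1/2}$ and $A=[y(\cdot+T_2)]<\infty$. A change of variables gives $[y(\cdot+T_2-r)]\le\e^{\kappa T}(A+N(0))$ for $0\le r\le T$. Similarly,
\begin{equation}\label{eq:N}
[N]\le\sqrt T\e^{\kappa T}(A+N(0)),\qquad N(S)\le\e^{-\kappa(S-T)}(A+N(0)).
\end{equation}
Hence~\eqref{eq:res} implies $A\le\varrho\,\e^{\kappa T}(A+N(0))$. As $\varrho\,\e^{\kappa T}<1$, we get $A\le C_MN(0)$ uniformly in $S$. The second inequality of~\eqref{eq:N} now gives~\eqref{eq:stab}.
\end{pf}

\begin{rem}
For $h_1=h_2=0$, the gains are those of~\cite{ZAEY}. The choice $h_1=T_1$ uses only past data and removes $l$ from $\Delta_1$. If also $h_2=T_2$, then~\eqref{eq:cond} holds for all $l$ once $\epsilon$ and $\vartheta$ are small, and $\varrho\to|\rho q|$ as they tend to zero. This last case is an event-triggered, approximate counterpart of~\cite{CHOS}.
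\end{rem}

\begin{rem}
The exponent $B$ in the accuracy requirement cannot be lowered, for any speeds. Take $\sigma^+=-\sigma^-=M\operatorname{sgn}q$, and let $\psi$ be the stationary solution of~\eqref{eq:u}--\eqref{eq:left} with $y\equiv1$. Its components keep their signs, and
\[
|\psi_1\psi_2|'=M(\psi_2^2/\lambda+\psi_1^2/\mu)\ge2M\Phi'|\psi_1\psi_2| .
\]
Thus $\|\psi\|\ge\e^{BM}/(C\sqrt M)$. By~\eqref{eq:diff}, the gain $G+(1-\rho q)\psi/\|\psi\|^2$ makes $\psi$ an equilibrium, although its error is at most $C\sqrt M\e^{-BM}$.
\end{rem}

\subsection{The Lyapunov-based triggering rule}
We turn to the closed loop of~\cite{ZAEY}. Let $\theta_j=\sigma(t_j,\cdot)$ and $\mathcal T_j=\mathcal T_{\theta_j}$, with kernel $K_j$. Let $\widehat{\mathcal T}_j$ be the same transformation with a kernel $\widehat K_j$ such that $\|\widehat K_j-K_j\|_\infty\le\epsilon$. The input is
\[
U(t)=\int_0^1(\rho,-1)\widehat K_j(1,\xi)w(t,\xi)d\xi,\qquad t\in[t_j,t_{j+1}).
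\]
Choose $R_L\in(0,1)$, $a>q^2$ and $\nu>0$ with $a\rho^2\e^{\nu T}<1$. In this subsection $C$ may depend on these three numbers. Put
\[
g=\operatorname{diag}\big(\e^{-\nu\phi_1}/\lambda,\;a\e^{\nu\phi_2}/\mu\big),\qquad V_\theta=\inner{g\mathcal T_\theta w}{\mathcal T_\theta w},\qquad f_j=\big((\sigma^+-\theta_j^+)v,\,(\sigma^--\theta_j^-)u\big).
\]
The events are
\begin{equation}\label{eq:trigL}
t_{j+1}=\inf\big\{t>t_j:2\inner{g\mathcal T_jw}{\widehat{\mathcal T}_jf_j}>\nu R_LV_{\theta_j}\big\}.
\end{equation}
Let $\operatorname{Var}(t)$ be the total variation of $s\mapsto\sigma(s,\cdot)$ on $[0,t]$ in the norm $\|\cdot\|_\infty$. Stability criteria based on total variation are known in finite dimension~\cite{GLLB}.

\begin{thm}\label{thm:lyap}
Let $\Gamma=\max\{\Gamma_1(0),\Gamma_2(0)\}$. There is a constant $C$ with the following property. Let $M\ge1$, let $l,N_0\ge0$ be arbitrary, and let $\sigma\in\A(M,l)$. If
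\begin{equation}\label{eq:condL}
\epsilon\le\frac{\e^{-BM}}{CM},\qquad \operatorname{Var}(t)\le N_0+t\,\e^{-\Gamma M-C\sqrt M}\quad\text{for all }t\ge0,
\end{equation}
then this closed loop has a positive dwell time and satisfies~\eqref{eq:stab} with $\kappa=\nu(1-R_L)/4$. In particular, the second condition holds if $l\le\e^{-\Gamma M-C\sqrt M}$.
\end{thm}
\begin{pf}
\emph{Step 1: dwell time.} By~\eqref{eq:T},
\begin{equation}\label{eq:V}
V_\theta=q^2\int_{-T_1}^0\e^{\nu r}y^\theta(r)^2dr+a\int_0^{T_2}\e^{\nu r}y^\theta(r)^2dr .
\end{equation}
Thus $V_\theta^{1/2}$ is a norm of $y^\theta$, equivalent to $\|y^\theta\|$ uniformly in $M$. Lemma~\ref{lem:side} gives $\|w\|\le C\e^{BM}V_\theta^{1/2}$. Since $\|f_j\|\le l(t-t_j)\|w\|$, the left-hand side of the inequality in~\eqref{eq:trigL} is at most $C_Ml(t-t_j)V_{\theta_j}$. Hence $t_{j+1}-t_j\ge\nu R_L/(C_Ml)$.

\emph{Step 2: decay between events.} The pair $(\alpha,\beta)=\mathcal T_jw$ solves the uncoupled transport equations with source $\mathcal T_jf_j$. Its boundary conditions are $\alpha(t,0)=q\beta(t,0)$ and $\beta(t,1)=\rho\alpha(t,1)+d$, where $|d|\le C\epsilon\|w\|$. As in~\cite{ZAEY}, $V=V_{\theta_j}$ satisfies
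\[
\dot V=-\nu V+(q^2-a)\beta(t,0)^2+a\e^{\nu T_2}(\rho\alpha(t,1)+d)^2-\e^{-\nu T_1}\alpha(t,1)^2+2\inner{g\mathcal T_jw}{\mathcal T_jf_j}.
\]
By Young's inequality the boundary terms add up to at most $Cd^2$. Also $\|(\mathcal T_j-\widehat{\mathcal T}_j)f_j\|\le CM\epsilon\|w\|$. With~\eqref{eq:trigL} and the first condition in~\eqref{eq:condL}, we get
\[
\dot V\le-\big(4\kappa-CM\epsilon\,\e^{BM}-C\epsilon^2\e^{2BM}\big)V\le-3\kappa V .
\]

\emph{Step 3: jumps.} Let $\theta,\hat\theta$ be admissible, continuous and independent of $r$, with $d_0=\|\hat\theta-\theta\|_\infty\le1$. Lemma~\ref{lem:sens}, with $\bar\theta=\theta$ and $\omega=1$, and~\eqref{eq:V} give
\[
V_{\hat\theta}^{1/2}\le(1+\Lambda d_0)V_\theta^{1/2},\qquad\Lambda=\e^{\Gamma M+C_1\sqrt M},
\]
with $C_1$ independent of $M$. Subdividing the segment from $\theta$ to $\hat\theta$ gives $V_{\hat\theta}\le\e^{2\Lambda d_0}V_\theta$ for every $d_0$. Therefore $V(t)\le\e^{-3\kappa t+2\Lambda\operatorname{Var}(t)}V(0)$. For $C$ large enough in~\eqref{eq:condL}, the exponent is at most $2\Lambda N_0-2\kappa t$. This proves~\eqref{eq:stab}.
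\end{pf}

\begin{rem}
A revised version of~\cite{ZAEY} uses only approximate kernels in the trigger. Replacing $\mathcal T_j$ by $\widehat{\mathcal T}_j$ on both sides of the inequality in~\eqref{eq:trigL} changes each side by at most $C_M\epsilon V$. For that rule, Theorem~\ref{thm:lyap} holds with the same variation bound, provided $\epsilon$ is small enough in terms of $M$.
\end{rem}

\subsection{Arbitrarily fast variation}
A preview $h$ allows the controller to prescribe $v$ at the point $x_h$. Take $h_1=0$ and $h_2=h$ in~\eqref{eq:trig}, and apply
\begin{equation}\label{eq:lawF}
U(t)=-\rho u(t,1)-\inner{\widehat F[\Sigma_{t_j}]}{w(t)},\qquad t\in[t_j,t_{j+1}),
\end{equation}
where $\|\widehat F[\Sigma_{t_j}]-F^h[\Sigma_{t_j}]\|\le\epsilon$. Well-posedness, the dwell time and the existence of a neural operator $\widehat F$ follow as before. Unlike~\eqref{eq:law}, this law cancels the reflection, which can cost robustness to loop delays~\cite{AAMD}.

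\begin{thm}\label{thm:fast}
Let $M>0$ and $h\in[0,T_2)$ with $h>h_c(M)$. There exist $\epsilon_0,\kappa,C_M>0$, independent of $l$, with the following property. If $\epsilon,\vartheta\le\epsilon_0$, the closed loop~\eqref{eq:u}--\eqref{eq:right}, \eqref{eq:trig}, \eqref{eq:lawF} satisfies~\eqref{eq:stab} for every $l$ and every $\sigma\in\A(M,l)$.
\end{thm}
\begin{pf}
We keep the notation $N$, $[\cdot]$ and $A$ from the proof of Theorem~\ref{thm:main}.

\emph{Step 1: the trace at $x_h$.} We have $F^h[\Sigma_t]=F^h[\sigma_t]$ and $v(t+h,x_h)=v(t,1)+\inner{F^h[\sigma_t]}{w(t)}$. Lemmas~\ref{lem:no} and~\ref{lem:side} give
\begin{equation}\label{eq:trace}
|v(t+h,x_h)|=|\inner{F^h[\Sigma_t]-\widehat F[\Sigma_{t_j}]}{w(t)}|\le C_M\epsilon_0N(t).
\end{equation}

\emph{Step 2: the subsystem on $[0,x_h]$.} We use the Riccati weights of Bastin and Coron~\cite{BC}. As $h>h_c(M)$, the ratio $P=\varphi_1/\varphi_2$ is finite on $[0,x_h]$. It solves $P'=M(1/\lambda+P^2/\mu)$ with $P(0)=|q|$. By continuous dependence, we may replace it by a positive solution on $[0,x_h]$ of
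\[
P'=M_1(1/\lambda+P^2/\mu),\qquad M_1>M,\quad P(0)>|q| .
\]
Since $2|uv|/P\le u^2/P^2+v^2$,
\[
\partial_t\Big(\frac{u^2}{\lambda P}+\frac{Pv^2}{\mu}\Big)+\partial_x\Big(\frac{u^2}{P}-Pv^2\Big)\le-(M_1-M)\Big(\frac1\lambda+\frac{P^2}{\mu}\Big)\Big(\frac{u^2}{P^2}+v^2\Big).
\]
Let $L=\int_0^{x_h}(u^2/(\lambda P)+Pv^2/\mu)dx$. Then, with $\kappa,\kappa_1>0$ independent of $\sigma$ and $l$,
\begin{equation}\label{eq:L}
\dot L\le-2\kappa L-\kappa_1y^2+P(x_h)v(t,x_h)^2 .
\end{equation}

\emph{Step 3: small gain.} Replace the input $v(\cdot,x_h)$ of this subsystem by zero after time $S+h$. Since $\phi_2(x_h)=T_2-h$, this does not change $y$ on $[0,S+T_2]$. Multiplying~\eqref{eq:L} for the modified solution by $\e^{2\kappa t}$ and integrating gives
\[
A\le C_M\big(\|w_0\|+\|v(\cdot,x_h)\|_{L^2(0,h)}+[v(\cdot+h,x_h)]\big).
\]
The middle term is at most $C_MN(0)$ by Lemma~\ref{lem:side}. By~\eqref{eq:trace} and~\eqref{eq:N}, $A\le C_M\|w_0\|+C_M\epsilon_0(A+N(0))$. For small $\epsilon_0$ we get $A\le C_M\|w_0\|$, and~\eqref{eq:N} gives~\eqref{eq:stab}. No constant in this proof depends on $l$.
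\end{pf}

\section{Limits that apply to every controller}\label{sec:lim}
Both proofs in this section choose the couplings against the controller. Arguments of this kind appear in the study of the capability of feedback for discrete-time plants~\cite{AKG,XG}. Changing the signs of $u,\sigma,q,\rho$ if necessary, we assume $q>0$.

\subsection{Necessity of the critical preview}
\begin{thm}\label{thm:nofast}
Let $M>0$ and $0\le h<h_c(M)$. There exist $l<\infty$, $w_0\in L^2$ and $c>0$ such that every controller with preview $h$ satisfies
\[
\sup_{\sigma\in\A(M,l)}\|w(t)\|\ge c\qquad\text{for all }t\ge0 .
\]
The supremum may be restricted to a family that is bounded in $\mathcal C^1$.
\end{thm}
\begin{pf}
\emph{Step 1: couplings that hide the sign of the input.} Since $x_c<x_h$, we can fix $x_1\in(x_c,x_h)$. Put $\tau=T_2-h-\phi_2(x_1)>0$. Let $\zeta:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,x_c]$ and to $0$ on $[x_1,1]$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $\tau$-periodic, and zero near $T_2+\tau\mathbb Z$. It is chosen in Step~3.

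Given signs $\varsigma_0,\varsigma_1,\ldots\in\{-1,1\}$, let $\varsigma$ equal $1$ on $(-\infty,T_2)$ and $\varsigma_j$ on $[T_2+j\tau,T_2+(j+1)\tau)$. Write $\chi_1=\chi(t-\phi_1(x))$ and $\chi_2=\chi(t+\phi_2(x))$, and set
\[
\sigma^+=\sigma^-=M\zeta(x)\,\chi_1\chi_2\,\varsigma(t-\phi_1(x))\,\varsigma(t+\phi_2(x)).
\]
These couplings are bounded in $\mathcal C^1$ and belong to $\A(M,l)$ for $l=2M\|\chi'\|_\infty$.

Up to time $h+(j+1)\tau$ they do not depend on $\varsigma_j$, because then $t+\phi_2(x)<T_2+j\tau$ wherever $\zeta\ne0$. Hence $U$, the state and $v(\cdot,1)$ do not depend on $\varsigma_j$ on $[0,(j+1)\tau]$.

\emph{Step 2: averaging.} Let $\tilde w=(\varsigma(t-\phi_1)u,\;\varsigma(t+\phi_2)v)$. Each sign factor is constant along the characteristics of its component, and the two agree at $x=0$. So $\tilde w$ solves~\eqref{eq:u}--\eqref{eq:left} with initial value $w_0$ and both couplings equal to $M\zeta\chi_1\chi_2$, whatever the signs. On $[j\tau,(j+1)\tau)$ its boundary value is $\tilde v(t,1)=\varsigma_jv(t,1)$, which has mean zero over $\varsigma_j=\pm1$.

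Fix $t$ and average over the finitely many signs with $j\tau\le t$. By linearity, the mean of $\tilde w(t)$ is $\bar w(t)$, where $\bar w$ solves the same system with $\bar v(\cdot,1)=0$. Since $\|\tilde w\|=\|w\|$, some choice of signs gives $\|w(t)\|\ge\|\bar w(t)\|$.

\emph{Step 3: the mean does not decay.} Let $\psi(x)=\varphi_1(\min\{x,x_c\})\ge q$. Define $\underline v$, and then $\underline u$, on $\mathbb R\times[0,1]$ by
\begin{align*}
(\partial_t-\mu\partial_x)\underline v&=M\zeta\chi_1^2\psi,&\underline v(t,1)&=0,\\
(\partial_t+\lambda\partial_x)\underline u&=M\zeta\chi_2^2\underline v,&\underline u(t,0)&=q\underline v(t,0).
\end{align*}
Put $e_0=\int_{x_c}^1M\zeta\psi/\mu>0$. If $\chi$ were identically $1$, then~\eqref{eq:phi} would give $\underline v=\varphi_2+e_0$ on $[0,x_c]$ and $\underline v\ge0$ elsewhere. Hence $\underline u\ge\psi+qe_0$ in that case.

Along each characteristic over which we integrate, the argument of $\chi$ has $x$-derivative $\pm(1/\lambda+1/\mu)$. The actual $\underline u$ therefore differs from the one just computed by at most $C_M\int_0^\tau(1-\chi^2)$, uniformly. We choose $\chi$ with this integral so small that $\underline u\ge\psi$ and $\|\chi_1(t,\cdot)\|\ge1/2$ for all $t$.

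Let $(\hat u,\hat v)$ start from $(\underline u,\underline v)(0,\cdot)$ and solve
\[
(\partial_t+\lambda\partial_x)\hat u=M\zeta\chi_2^2\hat v,\quad(\partial_t-\mu\partial_x)\hat v=M\zeta\chi_1^2\hat u,\quad\hat u(t,0)=q\hat v(t,0),\quad\hat v(t,1)=0 .
\]
The difference $(\hat u-\underline u,\hat v-\underline v)$ solves this system with zero initial value and the nonnegative source $(0,M\zeta\chi_1^2(\underline u-\psi))$. All coefficients are nonnegative, so successive approximations give $\hat u\ge\underline u\ge q$.

Finally, take $w_0=(\chi_1\hat u,\chi_2\hat v)(0,\cdot)$. By uniqueness $\bar w=(\chi_1\hat u,\chi_2\hat v)$, and so $\|\bar w(t)\|\ge q/2$.
\end{pf}

\subsection{Necessity of exponentially slow variation}
\begin{thm}\label{thm:noslow}
There is a constant $C$ with the following property. Let $h\in[0,T_2)$ and suppose that
\[
\sqrt M\,(T_2-h)\ge C,\qquad l\ge\e^{-\gamma_0(T_2-h)M+C\sqrt M}.
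\]
Then there is $w_0$ such that every controller with preview $h$ has an unbounded trajectory from $w_0$ for some $\sigma\in\A(M,l)$. This $\sigma$ can be taken in a fixed family that is bounded in $\mathcal C^1$.
\end{thm}
\begin{pf}
\emph{Step 1: the couplings.} Put
\[
\eta=M^{-1/2},\quad\tau=T_2-h-\phi_2(\eta)-\eta,\quad M_1=M-C_1\sqrt M,\quad s=\gamma_0M_1,\quad n=\frac1\lambda+\frac1\mu,
\]
with $C_1$ fixed below. For $C$ large we have $\eta<1$, $\tau\ge\eta$ and $M_1>0$.

By rescaling a fixed bump function, choose a smooth $\delta_0\ge0$ supported in $(0,\eta)$ with
\[
\int\delta_0=4\e^{-s\tau},\qquad\delta_0\le C\sqrt M,\qquad|\delta_0'|\le CM\e^{-s\tau}.
\]
For $\iota\in\{0,1\}^{\mathbb N}$, let $\delta(t)=\sum_{j\ge0}\iota_j\delta_0(t-j\tau)$.

By rescaling a fixed cutoff function, choose a smooth $\zeta:[0,1]\to[0,1/\tilde q]$ with $\zeta(0)=1/\tilde q$, $\zeta=0$ on $[\eta,1]$ and $|\zeta'|\le C\sqrt M$. Set $R=\zeta\sqrt{\lambda(0)/\mu(0)}$, so that $R(0)=1/q$. Let $m$ be the $\mathcal C^1$ function with $m(z)=1$ for $z\le1$ and $m(z)=(2z-1)/z^2$ for $z\ge1$. Define
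\begin{equation}\label{eq:bad}
\sigma^+=M_1m(\zeta),\qquad\sigma^-=\mu\Big[\big(s+\delta(t+\phi_2(x)-\phi_2(\eta))\big)nR-R'-\frac{\sigma^+R^2}{\lambda}\Big].
\end{equation}
These couplings are bounded in $\mathcal C^1$, uniformly in $\iota$. Moreover $0<\sigma^+\le M$, and $\sigma^-=0$ for $x\ge\eta$.

On $[0,\eta]$ the speeds differ from their values at $0$ by at most $C\eta$. Hence
\[
\big|\sigma^--M_1\big(2c_0\zeta-m(\zeta)\zeta^2\big)\big|\le C_2\sqrt M,
\]
where $C_2$ does not depend on $C_1$ or $M$. We claim that $0\le2c_0z-m(z)z^2\le1$ on $[0,1/\tilde q]$. If $\tilde q\ge1$, this function increases from $0$ to $1$. If $\tilde q<1$, it equals $2z-z^2$ for $z\le1$ and equals $1$ for $z\ge1$. So $C_1=C_2$ gives $|\sigma^-|\le M$.

Finally, $|\partial_t\sigma^-|\le CM\e^{-s\tau}$ and $s\tau\ge\gamma_0(T_2-h)M-C\sqrt M$. Thus $\sigma\in\A(M,l)$ for every $\iota$.

\emph{Step 2: an exact scalar equation.} For $x\le\eta$, let $\tilde w(t,x)=w(t+\phi_2(\eta)-\phi_2(x),x)$. With the couplings evaluated at the same point,
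\[
n\,\partial_t\tilde u+\partial_x\tilde u=\sigma^+\tilde v/\lambda,\qquad\partial_x\tilde v=-\sigma^-\tilde u/\mu .
\]
Let $Q(x)=\exp(-\int_x^\eta\sigma^+R/\lambda)$. By~\eqref{eq:bad},
\[
\partial_t(nRQ\tilde u)+\partial_x\big(Q(R\tilde u-\tilde v)\big)=Q\Big(R'+\frac{\sigma^+R^2}{\lambda}+\frac{\sigma^-}{\mu}\Big)\tilde u=(s+\delta(t))\,nRQ\tilde u .
\]
Since $qR(0)=1$ and $R(\eta)=0$, the function $Z(t)=\int_0^\eta nRQ\tilde u\,dx$ solves
\begin{equation}\label{eq:Z}
\dot Z=(s+\delta(t))Z+v(t,\eta).
\end{equation}
Take $w_0=(0,\mathbf 1_{(\eta,1]})$, so that $Z(0)=0$. As $\sigma^-=0$ on $[\eta,1]$, the term $v(t,\eta)$ equals $1$ for $t<T_2-\phi_2(\eta)$. Afterwards it equals $v(t-T_2+\phi_2(\eta),1)$.

\emph{Step 3: the controller reacts too late.} Two sequences $\iota$ that agree before index $j$ give the same couplings on $[0,j\tau]$. They therefore give the same solution on $[0,\tau_j]$, where $\tau_j=\max\{0,j\tau-h\}$. By Step~2 they give the same $v(\cdot,\eta)$ up to time $\tau_j+T_2-\phi_2(\eta)\ge(j+1)\tau+\eta$.

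Let $\pi(t)=\delta_0(t)\exp(\int_t^\eta\delta_0)$, so that $\int\pi\ge4\e^{-s\tau}$. Define
\[
Y_j(\iota)=\int_0^\eta\pi(t)\e^{-st}Z^\iota(j\tau+t)\,dt .
\]
Suppose that $\iota$ vanishes from index $j$ on, and let $\iota'$ be obtained by setting $\iota_j=1$. Subtracting the two equations~\eqref{eq:Z} and using variation of constants gives
\[
(Z^{\iota'}-Z^\iota)(j\tau+t)=\e^{st}Y_j(\iota),\qquad\eta\le t\le\tau+\eta .
\]
Consequently,
\begin{equation}\label{eq:double}
|Y_{j+1}(\iota')-Y_{j+1}(\iota)|=\e^{s\tau}\Big(\int\pi\Big)|Y_j(\iota)|\ge4|Y_j(\iota)| .
\end{equation}

\emph{Step 4: choice of the sequence.} Start from the zero sequence $\iota^0$. Then $Y_0(\iota^0)>0$ by~\eqref{eq:Z}. Given $\iota^j$, inequality~\eqref{eq:double} allows us to choose $\iota^{j+1}\in\{\iota^j,(\iota^j)'\}$ with $|Y_{j+1}(\iota^{j+1})|\ge2|Y_j(\iota^j)|$.

Let $w$ be the trajectory of the limit sequence. By Step~3, $w(\tau_j)$ is also the state at $\tau_j$ for $\iota^j$. The number $Y_j(\iota^j)$ is an integral of the corresponding $u$ against a fixed bounded weight. Its domain lies in $(\tau_j,0)+\D$, because $h+\eta+\phi_2(\eta)\le T_2$. Therefore
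\[
2^jY_0(\iota^0)\le|Y_j(\iota^j)|\le C_M\|w(\tau_j)\| ,
\]
and $w$ is unbounded.
\end{pf}

\subsection{The largest admissible rate of variation}
\begin{cor}\label{cor}
Let $h\in[0,T_2)$.
\begin{enumerate}
\item For every $M>0$, $l^*(M,h)=\infty$ if $h>h_c(M)$, and $l^*(M,h)<\infty$ if $h<h_c(M)$.
\item For all sufficiently large $M$,
\[
\e^{-\Gamma_2(h)M-C\sqrt M}\le l^*(M,h)\le\e^{-\gamma_0(T_2-h)M+C\sqrt M},
\]
and the scheduler~\eqref{eq:trig}, \eqref{eq:law} achieves the lower bound.
\item If
\begin{equation}\label{eq:match}
\gamma_0\ge\max\big\{k(x),\sqrt{\mu(x)/\lambda(x)}\big\}\quad\text{for all }x\in[0,1],
\end{equation}
then $\ln l^*(M,h)=-\gamma_0(T_2-h)M+O(\sqrt M)$ as $M\to\infty$.
\end{enumerate}
\end{cor}
\begin{pf}
The first claim combines Theorems~\ref{thm:fast} and~\ref{thm:nofast}. The upper bound is Theorem~\ref{thm:noslow}. For the lower bound, apply Theorem~\ref{thm:main} with $h_1=T_1$, $h_2=h$, $l\le1$, and small $\epsilon$ and $\vartheta$. Under~\eqref{eq:match} we have $\gamma=\gamma_0$ and $\Phi'\le\gamma\phi_2'$. The maximum in~\eqref{eq:Gamma} is then attained at $x=0$, so $\Gamma_2(h)=\gamma_0(T_2-h)$.
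\end{pf}

\begin{rem}
Condition~\eqref{eq:match} holds for every $q$ if $\lambda(x)/\mu(x)\ge\lambda(0)/\mu(0)\ge1$, since then $\sqrt{\mu/\lambda}\le k\le k(0)$. It also holds for arbitrary speeds when $|q|$ is large. For constant speeds with $\lambda\ge\mu$ and $\lambda q^2\ge\mu$, we have in addition $\Gamma_1(0)=B\le\Gamma_2(0)$. In that case Theorem~\ref{thm:lyap} shows that the closed loop of~\cite{ZAEY} has the best exponent among all causal controllers.
\end{rem}

\section{Examples}\label{sec:ex}
For constant speeds, solving~\eqref{eq:phi} gives
\[
h_c(M)=\frac1\mu\Big(1-\frac{\sqrt{\lambda\mu}}{M}\operatorname{arccot}\tilde q\Big)
\]
whenever this number is nonnegative.

Consider first $\lambda=\mu=q=1$. Arbitrarily fast variation can be tolerated if $M(1-h)<\pi/4$, and cannot be tolerated if $M(1-h)>\pi/4$. For fixed $h<1$, $\ln l^*(M,h)=-(1-h)M+O(\sqrt M)$.

To compare with~\eqref{eq:old}, suppose that its constants are valid for all frozen couplings bounded by $M$, and fix the design parameters. Three constant couplings give the following bounds.
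\begin{itemize}
\item For $\theta=(M,-M)$, the state $w=(\e^{Mx},\e^{Mx})$ is stationary and $\mathcal T_\theta w=(1,1)$. Hence $m_V\le CM\e^{-2M}$ and $M_2\ge\e^M/(C\sqrt M)$.
\item For $\theta=(M,M)$, the solution $u=v=\e^{Mr}$ gives $\inner{F_2[\theta]}{(1,1)}=\e^M-1$. Hence $\widehat M_K\ge(\e^M-1)/2$.
\item For $\theta=0$, we get $M_V\ge1/C$.
\end{itemize}
So~\eqref{eq:old} requires $l=O(M^{3/2}\e^{-4M})$. For the same closed loop, Theorem~\ref{thm:lyap} allows $l=\e^{-M-C\sqrt M}$.

Consider next $\lambda=1$, $\mu=2$ and $q=1.2$, the values simulated in~\cite{ZAEY}. Here $h_c(M)\approx0.5-0.613/M$ for $M\ge1.23$. Condition~\eqref{eq:match} fails, and Corollary~\ref{cor} only places the causal exponent between $\sqrt2/3$ and $1/\sqrt2$.

\section{Conclusion}\label{sec:con}
For $2\times2$ hyperbolic systems with bounded couplings, slow variation is necessary below an explicit critical preview. Above it, ETGS with approximate gains and reflection cancellation needs no such assumption. For large couplings and under~\eqref{eq:match}, ETGS attains the best exponent of the admissible rate among all controllers with the same preview. Three questions remain open: the exact exponent when~\eqref{eq:match} fails, the borderline case $h=h_c(M)$, and whether Theorem~\ref{thm:fast} holds without cancelling the reflection.

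\begin{thebibliography}{99}
\bibitem{VKC} R. Vazquez, M. Krstic, and J.-M. Coron. Backstepping boundary stabilization and state estimation of a $2\times2$ linear hyperbolic system. In \emph{Proc. IEEE CDC-ECC}, 2011.
\bibitem{CHOS} J.-M. Coron, L. Hu, G. Olive, and P. Shang. Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space. \emph{J. Differential Equations}, 271, 2021. arXiv:2004.12594.
\bibitem{SA} T. Strecker and O. M. Aamo. Output feedback boundary control of $2\times2$ semilinear hyperbolic systems. \emph{Automatica}, 83:290--302, 2017.
\bibitem{SAC} T. Strecker, O. M. Aamo, and M. Cantoni. Boundary feedback control of $2\times2$ quasilinear hyperbolic systems: predictive synthesis and robustness analysis. arXiv:2104.04581, 2021.
\bibitem{SCA} T. Strecker, M. Cantoni, and O. M. Aamo. Event-triggered boundary control of $2\times2$ semilinear hyperbolic systems. arXiv:2203.09061, 2022.
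\bibitem{KEK} I. Karafyllis, N. Espitia, and M. Krstic. Event-triggered gain scheduling of reaction-diffusion PDEs. \emph{SIAM J. Control Optim.}, 59, 2021. arXiv:2005.13945.
\bibitem{AE} J. Auriol and N. Espitia. Event-triggered gain scheduling of $2\times2$ hyperbolic PDEs with time and space varying coupling coefficients. In \emph{Proc. IEEE CDC}, 2024.
\bibitem{BSK} L. Bhan, Y. Shi, and M. Krstic. Neural operators for bypassing gain and control computations in PDE backstepping. \emph{IEEE Trans. Automat. Control}, 69(8):5310--5325, 2024.
\bibitem{ZAEY} Y. Zhang, J. Auriol, N. Espitia, and H. Yu. Event-triggered gain scheduling of $2\times2$ linear hyperbolic PDEs via neural operators (full version). arXiv:2606.31052, 2026. Statements are quoted from the June 2026 version.
\bibitem{BCbook} G. Bastin and J.-M. Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
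\bibitem{HWZ} X. Huang, Z. Wang, and S. Zhou. The dichotomy property in stabilizability of $2\times2$ linear hyperbolic systems. arXiv:2308.09235, 2023.
\bibitem{AAMD} J. Auriol, U. J. F. Aarsnes, P. Martin, and F. Di Meglio. Delay-robust control design for two heterodirectional linear coupled hyperbolic PDEs. \emph{IEEE Trans. Automat. Control}, 63, 2018. arXiv:1709.04274.
\bibitem{LR} T.-T. Li and B.-P. Rao. Exact boundary controllability for quasi-linear hyperbolic systems. \emph{SIAM J. Control Optim.}, 41(6):1748--1755, 2003.
\bibitem{CC} T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Trans. Neural Networks}, 6(4):911--917, 1995.
\bibitem{GLLB} X. Gao, D. Liberzon, J. Liu, and T. Ba\c{s}ar. Unified stability criteria for slowly time-varying and switched linear systems. \emph{Automatica}, 96:110--120, 2018.
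\bibitem{BC} G. Bastin and J.-M. Coron. On boundary feedback stabilization of non-uniform linear $2\times2$ hyperbolic systems over a bounded interval. \emph{Systems Control Lett.}, 60(11):900--906, 2011.
\bibitem{AKG} M. Athans, R. Ku, and S. B. Gershwin. The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty. \emph{IEEE Trans. Automat. Control}, 22(3):491--495, 1977.
\bibitem{XG} L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? \emph{IEEE Trans. Automat. Control}, 45(12):2203--2217, 2000.
\end{thebibliography}
\end{document}
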